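# A Short Proof that Unlabeled Principal Component Analysis is Well-Posed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Peng, and Tsakiris proved that a generic rank-deficient matrix whose columns have been shuffled separately is recovered by rank minimization, up to the order of its rows. We give a short elementary proof of this theorem. For every shuffle that is not a row-permutation, we write down a matrix with $r+1$ non-zero entries whose rank is at most $r$ before the shuffle and $r+1$ after it. The theorem then follows because a product of non-zero polynomials is non-zero. The argument works directly over the real numbers and uses nothing from the theory of determinantal ideals. It also yields Tsakiris's extension of the theorem to arbitrary permutations of the entries.

## 1 Introduction

Principal component analysis looks for low-rank structure in a data matrix, and it presupposes that the entries of each row belong together. When the columns come from different sources, or have been shuffled for privacy, this correspondence is lost. *Unlabeled Principal Component Analysis* (UPCA), introduced by Yao et al. (2021, 2024), seeks to restore it by reordering each column so that the rank becomes as small as possible. It differs from unlabeled sensing (Unnikrishnan et al., 2018) in that the subspace containing the data is unknown.

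The main theorem of Yao et al. justifies this approach. For a generic $m\times n$ matrix of rank $r<\min\{m,n\}$, the reorderings of least rank are exactly the row-permutations of that matrix. Here we show that the theorem needs only basic linear algebra and two elementary facts about polynomials.

### 1.1 Related Work

We review the two earlier proofs known to us, and then some neighboring results.

#### 1.1.1 Unlabeled Principal Component Analysis

The proof of Yao et al. (2024, Section 5.1 of the arXiv version) is carried out over $\mathbb C$. Three lemmas produce three dense open sets of matrices of rank at most $r$. The first uses eigenvectors of permutations, the second expands a determinant, and the third combines the other two. The result is then transferred to $\mathbb R$ through the theorem that the $(r+1)\times(r+1)$ minors generate the ideal of all polynomials vanishing on matrices of rank at most $r$.

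#### 1.1.2 Matrix Recovery from Permutations

Closest to our argument is that of Tsakiris (2022, Theorem 1 and Section 4.1), who allows arbitrary permutations of the $mn$ entries. He picks two entries of one row that are sent to different rows and different columns, and considers a minor of the permuted matrix having both on its diagonal. The Gröbner basis theorem for determinantal ideals shows that this minor lies outside the ideal of $(r+1)\times(r+1)$ minors. The theorem on the vanishing ideal then shows that it is non-zero at some matrix of rank at most $r$. We start from the same pair of entries, but we exhibit such a matrix, so that neither theorem is needed.

#### 1.1.3 Rank Formulas and Linear Preservers

Tang et al. (2021, Proposition 2) compute the rank of a random rank-$r$ matrix after one of two blocks of columns has undergone a single row-permutation. They assume that $r\le\sqrt{m/2}$ and that each block has at least $r$ columns. The subject is also related to linear maps that preserve rank conditions (Dieudonné, 1949; Marcus and Moyls, 1959). Testing a map on sparse zero-one matrices, and showing that it takes rows and columns to rows and columns, are familiar techniques in that area; see, e.g., Beasley and Pullman (1987).

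### 1.2 Contributions

1. We prove the UPCA theorem for all $r<\min\{m,n\}$, with its original notion of genericity (Sections 2.3 and 3.1). The simplification comes from one explicit matrix, displayed in (3).
2. We show that the same construction proves the more general theorem of Tsakiris (Sections 2.4 and 3.2). The proof of the UPCA theorem does not depend on this part.

## 2 Theoretical Foundations

This section fixes the notation and states the two theorems. Their proofs are in Section 3.

### 2.1 Problem Formulation

Write $[n]=\{1,\dots,n\}$, and let $\mathcal P_m$ be the group of $m\times m$ permutation matrices. A tuple $\underline\pi=(\Pi_1,\dots,\Pi_n)\in\mathcal P_m^n$ acts on $X=[x_1\cdots x_n]\in\mathbb R^{m\times n}$ by
$$\underline\pi(X)=[\Pi_1x_1\ \cdots\ \Pi_nx_n].$$
We call $\underline\pi$ *constant* if $\Pi_1=\dots=\Pi_n$. Fix $r<\min\{m,n\}$ and set
$$\mathcal M_r=\{X\in\mathbb R^{m\times n}\mid \operatorname{rank}X\le r\}.$$
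In UPCA, both $X^*\in\mathcal M_r$ and $\underline\pi^*=(\Pi_1^*,\dots,\Pi_n^*)\in\mathcal P_m^n$ are unknown. One observes
$$\tilde X=\underline\pi^*(X^*)\tag{1}$$
and solves
$$\min_{\underline\pi\in\mathcal P_m^n}\ \operatorname{rank}\underline\pi(\tilde X).\tag{2}$$

### 2.2 Generic Matrices

Let $Z$ be an $m\times n$ matrix of variables. A subset of $\mathcal M_r$ is *Zariski open* if it consists of the points where the members of some family of polynomials in $\mathbb R[Z]$ do not all vanish. We only need open sets of the form $\{X\in\mathcal M_r\mid f(X)\ne0\}$. The following is the notion of genericity used by Yao et al.

**Definition 1.** A property holds for a *generic* matrix in $\mathcal M_r$ if it holds throughout some non-empty Zariski open subset of $\mathcal M_r$.

### 2.3 UPCA is Well-Posed

**Theorem 2** (Yao et al., 2021, 2024). *A generic $X^*\in\mathcal M_r$ has the following property. For all $\underline\pi^*,\underline\pi\in\mathcal P_m^n$, with $\tilde X$ as in (1),*
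$$\operatorname{rank}\underline\pi(\tilde X)\ge r,$$
*and equality holds if and only if $\underline\pi(\tilde X)=\Pi X^*$ for some $\Pi\in\mathcal P_m$.*

Thus the optimal value of (2) is $r$, and every minimizer returns $X^*$ with its rows reordered. Figure 1 shows the mechanism behind the theorem: a non-constant tuple can turn two equal columns into two independent ones.

$$
\begin{pmatrix}1&1&0&0\\0&0&0&0\\0&0&0&0\\0&0&1&0\end{pmatrix}
\quad\longmapsto\quad
\begin{pmatrix}1&0&0&0\\0&1&0&0\\0&0&1&0\\0&0&0&0\end{pmatrix}
$$

*Figure 1: The construction for $m=n=4$ and $r=2$. Entries $1,2$ of the second column are swapped, as are entries $3,4$ of the third. The rank rises from $2$ to $3$.*

### 2.4 Arbitrary Permutations of the Entries

For a permutation $\tau$ of $[m]\times[n]$, let $\tau(X)$ be obtained from $X$ by moving the entry in each position $p$ to position $\tau(p)$. Call $\tau$ *trivial* if it acts as $X\mapsto\Pi X\Pi'$, or if $m=n$ and it acts as $X\mapsto\Pi X^\top\Pi'$, for some $\Pi\in\mathcal P_m$ and $\Pi'\in\mathcal P_n$.

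**Theorem 3** (Tsakiris, 2022). *Let $1\le r<\min\{m,n\}$. For a generic $X^*\in\mathcal M_r$, every permutation $\tau$ of $[m]\times[n]$ satisfies $\operatorname{rank}\tau(X^*)\ge r$, with equality if and only if $\tau$ is trivial.*

## 3 Proofs

Beyond linear algebra we use two facts about real polynomials in several variables: a finite product of non-zero polynomials is non-zero, and a non-zero polynomial takes a non-zero value at some real point.

### 3.1 Proof of Theorem 2

If $r=0$, then $X^*=0$ and there is nothing to prove. So let $r\ge1$.

**Lemma 4.** *For every non-constant $\underline\sigma=(\Sigma_1,\dots,\Sigma_n)\in\mathcal P_m^n$ there is a $W\in\mathcal M_r$ with $\operatorname{rank}\underline\sigma(W)=r+1$.*

**Proof.** Renumbering the columns, we may assume $\Sigma_1\ne\Sigma_2$. Choose a standard basis vector $e$ of $\mathbb R^m$ such that $u_1=\Sigma_1e$ and $u_2=\Sigma_2e$ differ. As $m\ge r+1$, these extend to a list $u_1,\dots,u_{r+1}$ of distinct standard basis vectors. As $n\ge r+1$, we can set
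$$W=\big[\,\Sigma_1^{-1}u_1\ \ \cdots\ \ \Sigma_{r+1}^{-1}u_{r+1}\ \ 0\ \cdots\ 0\,\big].\tag{3}$$
This matrix has $r+1$ non-zero columns and the first two both equal $e$, so $\operatorname{rank}W\le r$. On the other hand, $\underline\sigma(W)=[\,u_1\cdots u_{r+1}\ 0\cdots0\,]$ has rank $r+1$. ∎

For each non-constant $\underline\sigma$, Lemma 4 gives an $(r+1)\times(r+1)$ minor $f_{\underline\sigma}\in\mathbb R[Z]$ of $\underline\sigma(Z)$ that is non-zero somewhere on $\mathcal M_r$. The top-left $r\times r$ minor $f_0$ of $Z$ is also non-zero somewhere on $\mathcal M_r$, namely at $I_r$ padded with zeros. Define
$$f=f_0\prod_{\underline\sigma\text{ non-constant}}f_{\underline\sigma},\qquad\quad \mathcal U=\{X\in\mathcal M_r\mid f(X)\ne0\}.\tag{4}$$

The open set $\mathcal U$ is non-empty. Indeed, let $B$ and $C$ be matrices of variables of sizes $m\times r$ and $r\times n$. The values of $BC$ at real points are exactly the matrices in $\mathcal M_r$. So each factor of $f$ remains a non-zero polynomial after the substitution $Z=BC$. Hence the product $f(BC)$ is a non-zero polynomial, and $f(B'C')\ne0$ for some real $B',C'$. Then $B'C'\in\mathcal U$.

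Now let $X^*\in\mathcal U$. Since $f_0(X^*)\ne0$, the matrix $X^*$ and all its row-permutations have rank $r$. For any $\underline\pi^*$ and $\underline\pi$ we have $\underline\pi(\tilde X)=\underline\sigma(X^*)$, where $\underline\sigma=(\Pi_1\Pi_1^*,\dots,\Pi_n\Pi_n^*)$. If $\underline\sigma$ is constant, this matrix is a row-permutation of $X^*$ and has rank $r$. Otherwise $f_{\underline\sigma}(X^*)\ne0$, so it has rank at least $r+1$, and in particular it is not a row-permutation of $X^*$. This proves Theorem 2. ∎

**Remark 5.** The substitution $Z=BC$ is the textbook argument that a polynomially parametrized variety is irreducible (Cox et al., 2015, Chapter 4), written out so that nothing has to be quoted. Two by-products of the proof of Yao et al. are also retained. First, the argument is unchanged over any infinite field. Second, the non-zero columns of (3) can be placed on any $r+1$ indices where $\underline\sigma$ is not constant. Including in (4) one minor for each such choice shows that, for generic $X^*$, any $r+1$ columns of $\tilde X$ whose permutations are not all equal are linearly independent.

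### 3.2 Proof of Theorem 3

A *line* is a row or a column of $[m]\times[n]$. Two distinct positions are *aligned* if they lie on a common line. Note that $m,n\ge2$.

**Lemma 6.** *If $\tau$ sends aligned pairs to aligned pairs, then $\tau$ is trivial.*

**Proof.** This is the standard description of the automorphisms of the rook's graph, and we include the argument. A position aligned with two distinct positions of a line lies on that line. Hence $\tau$ maps each line into a line. Since $\tau$ acts injectively on the finite set of aligned pairs, it permutes them, so $\tau^{-1}$ also maps each line into a line. No line contains another, so $\tau$ permutes the lines.

The images of the rows partition $[m]\times[n]$. Since every row meets every column, these images are either all the rows or all the columns. In the second case $m=n$, and composing with transposition reduces to the first. In the first case $\tau$ permutes the rows by some $\alpha$, and therefore permutes the columns by some $\beta$. Intersecting row $i$ with column $j$ gives $\tau(i,j)=(\alpha(i),\beta(j))$. ∎

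Let $\tau$ be non-trivial. By Lemma 6 there are aligned positions $p,q$ whose images are not aligned. Extend $\tau(p),\tau(q)$ to $r+1$ positions in distinct rows and distinct columns. Let $Y$ have ones in these positions and zeros elsewhere, and set $W=\tau^{-1}(Y)$. The non-zero entries of $W$ are $r+1$ ones, two of which share a line, so $W$ is a sum of $r$ matrices of rank one. Thus $W\in\mathcal M_r$, while $\tau(W)=Y$ has rank $r+1$.

So for each non-trivial $\tau$, some $(r+1)\times(r+1)$ minor $f_\tau$ of $\tau(Z)$ is non-zero somewhere on $\mathcal M_r$. Define $\mathcal U$ as in (4), with the $f_\tau$ in place of the $f_{\underline\sigma}$. The substitution $Z=BC$ again shows that $\mathcal U$ is non-empty. Every $X^*\in\mathcal U$ has rank $r$, trivial permutations preserve this rank, and every non-trivial $\tau$ gives $\operatorname{rank}\tau(X^*)\ge r+1$. ∎
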